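\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\JS}{\hat\theta_{\mathrm{JS}}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{Where, and by how much, the James--Stein estimator\\ can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, all patterns of risk reduction available to estimators that dominate the James--Stein estimator. No symmetry or regularity is assumed. A prescribed gain is attainable if and only if a logarithmic thickening of it satisfies a capacity condition and a tail condition. The criterion for the positive-part estimator is the same. We also find the exact asymptotics of the largest gain at a point at distance $t$ from the origin. Among orthogonally equivariant estimators it is $2/(\pi t\sqrt{\log t})$ in every dimension $p\ge3$, and bounded and monotone shrinkage functions have their own sharp rates. Without equivariance it converges to a limit greater than $p-2$.
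\end{abstract}

\noindent\textbf{MSC:} Primary 62C20; secondary 62C15, 31B15.\\
\textbf{Keywords:} James--Stein estimator, minimaxity, risk gain, capacity, Fej\'er kernel.

\section{Introduction and main results}\label{sec:intro}

Suppose that $X\sim\mathcal N_p(\theta,I_p)$ with $p\geq3$, and that estimators of $\theta$ are compared by the risk $R(\theta,\hat\theta)=\EE_\theta\|\hat\theta(X)-\theta\|^2$. The orthogonally equivariant estimators have the form
\[
\hat\theta_\phi(X)=\Bigl(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\Bigr)X .
\]
\citet{Bar} proved that $\hat\theta_\phi$ is minimax under the conditions
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{A1} $\phi$ is non-decreasing,
\item\label{A2} $0\le\phi\le2(p-2)$.
\end{enumerate}
The choice $\phi\equiv p-2$ gives the estimator $\JS$ of \citet{JS}. It is dominated by the positive-part estimator $\JS^+$, for which $\phi(w)=\min(w,p-2)$, and this is in turn inadmissible \citep{Brown,SS}. We write
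\[
G(\theta)=R(\theta,\JS)-R(\theta,\hat\theta),\qquad
G^+(\theta)=R(\theta,\JS^+)-R(\theta,\hat\theta)
\]
for the gains of $\hat\theta$, and $\DD$ for the class of all estimators with $G\ge0$ on $\RR^p$.

Equivariant members of $\DD$ were constructed by \citet{K91,K94} and by \citet{MT25,MT26}. \citet{MT25} also studied the size of the gain far from the origin. They obtained
\begin{equation}\label{eq:MT}
G(\theta)\sim(\|\theta\|\log\|\theta\|)^{-2},
\end{equation}
and observed that this is the best rate when $p-2-\phi$ has a power-logarithmic tail.

The gain \eqref{eq:MT} is spread over all directions and all large radii. This suggests asking what happens when we may choose where to place it. Given an arbitrary function $V\geq0$, is there an estimator whose gain is at least a fixed multiple of $V$? And how large can the gain be at one distant point? Multiple shrinkage estimators \citep{George,BSG} reduce the risk near chosen targets, but their guarantee is dominance over $X$. Here dominance over $\JS$ must be kept.

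For $V:\RR^p\to[0,1]$, define the thickening
\begin{equation}\label{eq:thick}
V^*(\theta)=\sup\Bigl\{V(\eta):\ V(\eta)>0,\ \|\theta-\eta\|^2<\frac1{\log\{e/V(\eta)\}}\Bigr\},
\end{equation}
with $\sup\emptyset=0$. It is lower semicontinuous whatever $V$ is. For a measurable $W\geq0$, consider the conditions
\begin{enumerate}[label=\textbf{B.\arabic*},leftmargin=*]
\item\label{B1} $\int Wu^2\le\Gamma\int\|\nabla u\|^2$ for all compactly supported Lipschitz $u$,
\item\label{B2} $\int_{\|\theta\|\ge T}W(\theta)(1+\|\theta\|)^{2-p}\,\rd\theta\le\Gamma/\log(2+T)$ for all $T\ge0$.
\end{enumerate}
Let $[W]\in[0,\infty]$ be the least $\Gamma$ for which both hold. By a theorem of \citet[Chapter 2]{Mazya}, \ref{B1} holds with a finite constant if and only if $\int_KW$ is bounded by a constant times the Newtonian capacity of $K$, for all compact $K$. Our first result answers the first question.

\begin{theorem}\label{thm:main}
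For any function $V:\RR^p\to[0,1]$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some estimator satisfies $G\ge cV$ on $\RR^p$ for some $c>0$.
\item Some estimator satisfies $G^+\ge cV$ on $\RR^p$ for some $c>0$.
\item $V^*$ satisfies \{\ref{B1} \& \ref{B2}\}, that is, $[V^*]<\infty$.
\end{enumerate}
Under \textup{(iii)}, $c$ can be chosen to depend only on $p$ and an upper bound for $[V^*]$.
\end{theorem}

In particular, the gain need not vanish at infinity. The shrinking radius in \eqref{eq:thick} also matters. For $p\ge5$ it yields an estimator in $\DD$ whose gain at \emph{all} distant integer vectors is of larger order than the gain of $\JS$ over $X$.

For the second question, let $\DD_3$ consist of all $\hat\theta_\phi\in\DD$, let $\DD_2$ consist of those satisfying \ref{A2}, and let $\DD_1$ consist of those satisfying \{\ref{A1} \& \ref{A2}\}. Put $\DD_4=\DD$. Let $\bar G_i(t)$ be the supremum of $G(\theta)$ over $\DD_i$ at a point with $\|\theta\|=t$.

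\begin{theorem}\label{thm:sharp}
For every $p\geq3$, as $t\to\infty$,
\[
\bar G_1(t)\sim\sqrt{\frac8\pi}\,\frac1{t\log t},\qquad
\bar G_2(t)\sim\frac{2\sqrt2}{\pi}\,\frac{\sqrt{\log\log t}}{t\log t},\qquad
\bar G_3(t)\sim\frac2\pi\,\frac1{t\sqrt{\log t}},
\]
and
\[
\bar G_4(t)\to g_p:=\sup\{p-R(0,\hat\theta):\hat\theta\text{ is minimax}\}>p-2 .
\]
For $i\le3$, every sequence of radii tending to infinity has a subsequence along which a single explicit estimator in $\DD_i$ has gain asymptotic to $\bar G_i$.
\end{theorem}

The first three rates exceed \eqref{eq:MT} by more than a factor $t$, although \ref{B2} prevents one estimator from attaining them at all large radii. The last limit says that, at a distant point, dominating $\JS$ asymptotically costs no more than being minimax. Minimizing the risk at a point under a bound on the maximum risk is a problem of the type studied by \citet{Bickel}.

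Several of our tools are classical. The connection between risk, Dirichlet integrals and positive solutions of elliptic equations is due to \citet{Brown}, \citet{Stein} and, in second-order asymptotics, \citet{Levit}. Lemma \ref{lem:budget} is a van Trees argument \citep[see][]{GL}, and \ref{B2} is a condition of the type in \citet{Muck}. The logarithmic resolution in \eqref{eq:thick} is familiar from Gaussian deconvolution \citep{CH}. We also adapt the maximal function argument of \citet{Peetre}, and the extremal property of the Fej\'er kernel among non-negative band-limited functions \citep[see][]{BK}.

Section \ref{sec:lemmas} collects three lemmas, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:ex} applies it to subspaces, sparse targets and the integer lattice. Theorem \ref{thm:sharp} is proved in Section \ref{sec:asym}, and Section \ref{sec:CR} closes with remarks.

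\section{Preliminary lemmas}\label{sec:lemmas}

Write $Z=X-\theta$ and $\br x=1+\|x\|$, so that $\br{x+y}\le\br x\br y$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$, which may change from line to line. Since $\br\theta\le e^{\|Z\|}\br X$ and $\|x\|^{-2}$ is locally integrable,
\begin{equation}\label{eq:mom}
\EE_\theta\bigl[e^{\nu\|Z\|}\|X\|^{-j}\bigr]\le C_\nu\br\theta^{-j}\qquad(\nu\geq0,\ 0\le j\le2).
\end{equation}
Let $s(x)=-(p-2)x/\|x\|^2$. For $\hat\theta=\JS+h$ we have
\begin{equation}\label{eq:G}
G(\theta)=-2\EE_\theta\bigl[h(X)^\top\{Z+s(X)\}\bigr]-H(\theta),\qquad H(\theta)=\EE_\theta\|h(X)\|^2 .
\end{equation}
The gain is concave in the estimator, and replacing $h$ by $h/2$ gives the gain $G/2+H/4$. The same is true relative to $\JS^+$. On $\DD$ we have $0\le G\le p$ and $H\le4p$.

The first lemma bounds the total gain. Let $\omega$ be the area of the unit sphere.

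\begin{lemma}\label{lem:budget}
If $\hat\theta\in\DD$, then $[G]\le C$ and, for $T\ge2$,
\[
\int_{\|\theta\|\ge T}\frac{G(\theta)}{\|\theta\|^{p-2}}\,\rd\theta\le\frac{4\omega}{\log T}\Bigl(1+\frac C{\sqrt{\log T}}\Bigr),\qquad
\int_{\|\theta\|\ge T}\frac{H(\theta)}{\|\theta\|^{p-2}}\,\rd\theta\le\frac C{\log T}.
\]
\end{lemma}

\begin{proof}
If $q$ is Lipschitz with compact support and $\EE_\theta\|g\|^2$ is bounded, integration by parts in $\theta$ gives
\begin{equation}\label{eq:parts}
\int q(\theta)\,\EE_\theta[g^\top Z]\,\rd\theta=-\int\EE_\theta[g]^\top\nabla q(\theta)\,\rd\theta .
\end{equation}
Take $g=\hat\theta-X$ and $q=u^2$. Since $G\le p-R(\cdot,\hat\theta)$,
\[
\int Gu^2\le\int\EE_\theta\bigl[4u\,g^\top\nabla u-u^2\|g\|^2\bigr]\rd\theta\le4\int\|\nabla u\|^2,
\]
which is \ref{B1}.

Next take $g=h$ and $q=\rho f^2$, where $\rho=\|\theta\|^{2-p}$ and, for $N>T$,
\[
f(\theta)=\max\Bigl[0,\ \min\Bigl\{\frac{\log\|\theta\|}{\log T},\ 1,\ 2-\frac{\log\|\theta\|}{\log N}\Bigr\}\Bigr].
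\]
Put $S=2\nabla f(\theta)+f(\theta)\{s(\theta)-s(X)\}$. Since $\nabla\rho=\rho s$, \eqref{eq:G} and \eqref{eq:parts} give
\[
\int G\rho f^2=\int\rho\,\EE_\theta\bigl[2fh^\top S-f^2\|h\|^2\bigr]\rd\theta\le\int\rho\,\EE_\theta\|S\|^2\,\rd\theta .
\]
We have $\int\rho\|\nabla f\|^2=\omega/\log T+\omega/\log N$. Also $\|s(\theta)-s(X)\|=(p-2)\|Z\|/(\|\theta\|\|X\|)$, so by \eqref{eq:mom}
\[
\int\rho f^2\,\EE_\theta\|s(\theta)-s(X)\|^2\,\rd\theta\le C\int_1^\infty\frac{(\log t)^2}{(\log T)^2}\frac{\rd t}{t^3}\le\frac C{(\log T)^2}.
\]
Minkowski's inequality and $N\to\infty$ give the bound for $G$, and hence \ref{B2}. The bound for $H$ follows by applying it to the gain $G/2+H/4$.
\end{proof}

The next lemma limits how sharply a gain can be concentrated.

\begin{lemma}\label{lem:entire}
If $\hat\theta\in\DD$, then $G$ extends to an entire function on $\mathbb C^p$, and
\[
|G(\theta+iy)|\le C\br y\,e^{\|y\|^2/2}\sqrt{H(\theta)}\qquad(\theta,y\in\RR^p).
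\]
\end{lemma}

\begin{proof}
With $\varphi$ the standard normal density, the extension is
\[
G(z)=-\int\bigl\{2h(x)^\top(\JS(x)-z)+\|h(x)\|^2\bigr\}\varphi(x-z)\,\rd x .
\]
It is entire because the Laplace transforms involved converge everywhere. Since $|\varphi(x-\theta-iy)|=e^{\|y\|^2/2}\varphi(x-\theta)$, the Cauchy--Schwarz inequality bounds its modulus by $e^{\|y\|^2/2}\{2\sqrt H(\sqrt p+\|y\|)+H\}$. Now use $H\le4p$.
\end{proof}

To construct concentrated gains we use the classical inversion of Gaussian smoothing.

\begin{lemma}\label{lem:flat}
Let $B$ be entire on $\mathbb C^d$ and real on $\RR^d$, with $|B(x+iy)|=O(e^{a\|y\|^2/2})$ for some $a<1$. Let $Y,Z$ be independent $\mathcal N_d(0,I_d)$ vectors. Then $B^\flat(x)=\EE B(x+iY)$ is real, and $\EE B^\flat(x+Z)=B(x)$.
\end{lemma}

\begin{proof}
Symmetry of $Y$ shows that $B^\flat$ is real. The law of $e^{i\alpha}(Z+iY)$ does not depend on $\alpha$. Average $\EE B(x+e^{i\alpha}(Z+iY))$ over $\alpha\in[0,2\pi]$ and use the mean value property.
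\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Since $G\ge G^+$, (ii) implies (i). For the other implications, let $\kappa(x)=\br x^{-2p}$ and let $U$ be the uniform probability density on the unit ball.

\begin{lemma}\label{lem:conv}
We have $[W*\kappa]\le C[W]$. If $W\le1$, then also $[W]\le C(1+[W*U])$.
\end{lemma}

\begin{proof}
Condition \ref{B1} is translation invariant. For \ref{B2}, note that $\br x^{2-p}\le\br y^{p-2}\br{x-y}^{2-p}$ and $\log(2+T)\le C\br y\log\{2+(T-\|y\|)_+\}$. Hence $[W(\cdot-y)]\le C\br y^{p-1}[W]$. Integrating against $\kappa(y)$ proves the first claim.

For the second, integrate $u(\theta)^2\le2u(\theta+y)^2+2\{u(\theta+y)-u(\theta)\}^2$ against $W(\theta)U(y)$ to get
\[
\int Wu^2\le2\int(W*U)u^2+2\int\|\nabla u\|^2 .
\]
Finally, $\int_{\|\theta\|\ge T}W\br\theta^{2-p}\le C\int_{\|x\|\ge T-1}(W*U)\br x^{2-p}$.
\end{proof}

\subsection{Necessity}

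Suppose that $G\ge c_0V$. In this subsection constants may also depend on $c_0$. By Lemmas \ref{lem:budget} and \ref{lem:conv}, (iii) will follow from
\begin{equation}\label{eq:key}
V^**U\le C\,G*\kappa .
\end{equation}

Fix $x$ and $\theta$ with $\|\theta-x\|\le1$ and $V^*(\theta)>0$. Choose $\eta_1$ such that $V(\eta_1)\ge V^*(\theta)/2$ and $\tau\|\theta-\eta_1\|<1$, where $\tau^2=\log\{e/V(\eta_1)\}\ge1$. Let $\eta_0$ maximize $G(\eta)(1+\tau\|\eta-\theta\|)^{-4p}$, and put
\[
b=G(\eta_0),\qquad d=1+\tau\|\eta_0-\theta\| .
\]
Comparison with $\eta_1$, and then with a general $\eta$, gives
\begin{equation}\label{eq:peak}
bd^{-4p}\ge cV(\eta_1)=ce^{1-\tau^2},\qquad G(\eta)\le b(1+\tau\|\eta-\eta_0\|)^{4p}.
\end{equation}

For a unit vector $\mathbf e$, consider $F(\zeta)=G(\eta_0+\zeta\mathbf e)(1-i\tau\zeta)^{-4p}$ on the strip $0\le\operatorname{Im}\zeta\le\tau$. By \eqref{eq:peak}, $|F|\le Cb$ on the real axis. By Lemma \ref{lem:entire} and \eqref{eq:peak}, $|F|\le Ce^{\tau^2}\le Cbe^{2\tau^2}$ on the whole strip. The three lines theorem gives $|F(\zeta)|\le Cbe^{2\tau\operatorname{Im}\zeta}$. Together with complex conjugation, this shows that
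\[
|G(\eta_0+\zeta\mathbf e)|\le Cb\qquad(|\zeta|\le1/\tau).
\]
By Schwarz's lemma there is a constant $c_1\in(0,1]$ such that $G\ge b/2$ on the ball of radius $c_1/\tau$ about $\eta_0$.

That ball lies in the ball of radius $d/\tau$ about $\theta$, on which $\br{\eta-x}\le3d$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, and put $F_x(\eta)=\{G(\eta)\kappa(\eta-x)\}^{1/2}$. Then, by \eqref{eq:peak},
\[
\{\mathcal MF_x(\theta)\}^2\ge(c_1/d)^{2p}\,\frac b2\,(3d)^{-2p}\ge cV^*(\theta).
\]
Integrating over $\|\theta-x\|\le1$ and using the boundedness of $\mathcal M$ on $L^2$, we obtain $(V^**U)(x)\le C\int F_x^2$. This is \eqref{eq:key}.

\subsection{Sufficiency}

Suppose that $[V^*]<\infty$. Constants may now also depend on an upper bound for $[V^*]$. Put
\[
W(x)=(V^**\kappa)(x)+\br x^{-3}.
\]
This function is bounded. Lemma \ref{lem:conv} and Hardy's inequality $\int u^2/\|x\|^2\le4(p-2)^{-2}\int\|\nabla u\|^2$ give $[W]\le C$. Since $W(x)\le\br{x-y}^{2p}W(y)$ for all $x,y$, we also have
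\begin{equation}\label{eq:EW}
cW(\theta)\le\EE_\theta W(X)\le CW(\theta).
\end{equation}
We construct one estimator with $G^+\ge cW$ and another with $G^+\ge V-CW$. Their convex combination with weights $C/(c+C)$ and $c/(c+C)$ then proves (ii).

Write $\JS^+(x)=x+s_+(x)$. The field $s_+$ is Lipschitz and satisfies $\|s_+(x)\|\le C/\br x$. Moreover $s_+=\nabla\log\rho_+$ for a function $\rho_+\asymp\br x^{2-p}$.

\begin{lemma}\label{lem:coarse}
There is an estimator with $G^+\ge cW$.
\end{lemma}

\begin{proof}
Fix, for the given $p$, an estimator $\hat\theta'$ dominating $\JS^+$, and put $k=\min(1,\|\hat\theta'-\JS^+\|^2/4)$. Then $k>0$ on a set of positive measure, and $(\hat\theta'+\JS^+)/2$ has $G^+\ge\EE_\theta k(X)$. We first show that
\begin{equation}\label{eq:hardy}
c\int Wv^2\rho_+\le\int(4\|\nabla v\|^2+kv^2)\rho_+
\end{equation}
for all compactly supported Lipschitz $v$.

Let $\mathcal A_0$ be the unit ball, and let $\mathcal A_j=\{2^{j-1}\le\|x\|<2^j\}$ for $j\geq1$. Let $\mathcal A_j'$ be the union of $\mathcal A_j$ and its neighbours. Write $v_j$ for the mean of $v$ on $\mathcal A_j$, and $D_j=\int_{\mathcal A_j'}\|\nabla v\|^2\rho_+$. Poincar\'e's inequality gives
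\[
\int_{\mathcal A_j'}(v-v_j)^2\le C4^j\int_{\mathcal A_j'}\|\nabla v\|^2 .
\]
Since $\rho_+\asymp2^{j(2-p)}$ on $\mathcal A_j'$, it follows that
\begin{equation}\label{eq:local}
(v_{j+1}-v_j)^2\le CD_j,\qquad\int_{\mathcal A_j}W(v-v_j)^2\rho_+\le CD_j .
\end{equation}
For the second bound, apply \ref{B1} to $v-v_j$ times a cutoff that equals one on $\mathcal A_j$, vanishes outside $\mathcal A_j'$ and has gradient $O(2^{-j})$.

Put $w_j=\int_{\mathcal A_j}W\rho_+$. By \ref{B2}, $\sum_{j\ge i}w_j\le C/(i+1)$. Summing over dyadic blocks gives $\sum_{j\ge i}w_j\sqrt{j+1}\le C/\sqrt{i+1}$. With $d_0=v_0$ and $d_i=v_i-v_{i-1}$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:discrete}
\sum_jw_jv_j^2\le2\sum_jw_j\sqrt{j+1}\sum_{i\le j}d_i^2\sqrt{i+1}\le C\sum_id_i^2 .
\end{equation}
Poincar\'e's inequality on a fixed ball that contains $\mathcal A_0$, and on which $k$ has positive integral, gives $v_0^2\le C\int(\|\nabla v\|^2+kv^2)\rho_+$. This bound, \eqref{eq:local} and \eqref{eq:discrete} prove \eqref{eq:hardy}.

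Substitute $v=u/\sqrt{\rho_+}$ in \eqref{eq:hardy} and integrate by parts. The result is
\begin{equation}\label{eq:Q}
\int Qu^2\le4\int\|\nabla u\|^2\quad(u\in C_c^\infty),
\end{equation}
where $Q=cW-k-2\dv s_+-\|s_+\|^2$. The Allegretto--Piepenbrink theorem \citep[Theorem C.8.1]{Simon} states that, for bounded $Q$ satisfying \eqref{eq:Q}, the equation $-4\Delta u=Qu$ has a positive solution on $\RR^p$. By Harnack's inequality and the interior gradient estimate on unit balls \citep[Chapter 8]{GT}, $g=2\nabla u/u$ is bounded. It satisfies $2\dv g+\|g\|^2=-Q$ weakly. By Stein's identity, $X+g(X)$ has risk $p-\EE_\theta Q(X)$, that is,
\[
G^+(\theta)=\EE_\theta[cW(X)-k(X)].
\]
Average this estimator with $(\hat\theta'+\JS^+)/2$ and use \eqref{eq:EW}.
\end{proof}

The second estimator moves gain from the unit scale to the finer scale in \eqref{eq:thick}.

\begin{lemma}\label{lem:fine}
There is an estimator with $G^+\ge V-CW$.
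\end{lemma}

\begin{proof}
For $j\ge1$ let
\[
E_j=\{\eta:\ e^{-j}<V(\eta)\le e^{1-j},\ V(\eta)>\br\eta^{-3}\}.
\]
Let $\Lambda_j$ be a maximal subset of $E_j$ with mutual distances at least $j^{-1/2}$, and put $S_j(x)=\sum_{\eta\in\Lambda_j}\kappa(x-\eta)$. The open balls of radius $j^{-1/2}/2$ about the points of $\Lambda_j$ are disjoint. By \eqref{eq:thick}, $V^*>e^{-j}$ on their union $O_j$. Thus $\sum_je^{-j}1_{O_j}\le2V^*$ and $S_j\le Cj^{p/2}\,1_{O_j}*\kappa$, so that
\begin{equation}\label{eq:S}
S_j\le Cj^{p/2},\qquad\sum_je^{-j}j^{-p/2}S_j\le CW .
\end{equation}

Take a smooth even probability density supported in the ball of radius $1/4$. Let $K\geq0$ be the square of its Fourier transform, multiplied by a constant so that $K\ge1$ on the unit ball. By the Paley--Wiener theorem, $K$ is entire and $|K(x+iy)|\le C\br x^{-2p-2}e^{\|y\|/2}$. Define the vector field
\[
a_j(z)=-\frac{j^{-p/2}}2\int_1^{\sqrt j}\tau^{p-1}K(\tau z)\,z\,\rd\tau .
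\]
Since $\tau^{p-1}\dv\{K(\tau z)z\}=\partial_\tau\{\tau^pK(\tau z)\}$, we have
\begin{equation}\label{eq:diva}
-2\dv a_j(z)=K(\sqrt j\,z)-j^{-p/2}K(z).
\end{equation}
At $x+iy$, both $a_j$ and $\dv a_j$ are bounded by $C\br x^{-2p-1}\br ye^{\sqrt j\|y\|/2}$. As $\sqrt j\|y\|/2\le j/6+3\|y\|^2/8$, it follows that
\[
\|a_j^\flat(x)\|+|\dv a_j^\flat(x)|\le Ce^{j/6}\br x^{-2p-1}.
\]

Put
\[
h(x)=\sum_je^{1-j}\sum_{\eta\in\Lambda_j}a_j^\flat(x-\eta).
\]
By \eqref{eq:S}, $h$ and $\dv h$ are bounded. Hence $\JS^++h$ has
\[
G^+(\theta)=\EE_\theta\bigl[-2\dv h-2s_+^\top h-\|h\|^2\bigr].
\]
We bound the three terms. Lemma \ref{lem:flat}, \eqref{eq:diva} and \eqref{eq:S} give
\[
-2\EE_\theta\dv h\ge\sum_je^{1-j}\sum_{\eta\in\Lambda_j}K\bigl(\sqrt j(\theta-\eta)\bigr)-CW(\theta)\ge V(\theta)-CW(\theta).
\]
The last step holds because a point of $E_j$ is within $j^{-1/2}$ of $\Lambda_j$, while $V\le W$ outside $\bigcup_jE_j$.

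For $\eta\in\Lambda_j$ we have $\br\eta^{-1}\le Ce^{-j/3}$, and so $\|s_+(x)\|\le Ce^{-j/3}\br{x-\eta}$. Therefore
\[
|s_+^\top h|\le C\sum_je^{-7j/6}S_j\le CW .
\]
Finally, by the Cauchy--Schwarz inequality and \eqref{eq:S},
\[
\|h\|^2\le C\Bigl(\sum_je^{-5j/6}S_j\Bigr)^2\le C\sum_je^{-j}j^{-p/2}S_j\sum_je^{-2j/3}j^{p/2}S_j\le CW .
\]
An application of \eqref{eq:EW} proves the lemma, and with it Theorem \ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:ex}

Call $\Omega\subset\RR^p$ \emph{improvable} if some estimator in $\DD$ has $\inf_\Omega G>0$. The thickening of $1_\Omega$ is the indicator of the open unit neighbourhood $\Omega^*$ of $\Omega$. By Theorem \ref{thm:main}, $\Omega$ is improvable if and only if
\begin{equation}\label{eq:sets}
\sup_{K\subset\Omega^*}\frac{\operatorname{vol}(K)}{\operatorname{cap}(K)}<\infty
\quad\text{and}\quad
\int_{\Omega^*\cap\{\|\theta\|\ge T\}}\frac{\rd\theta}{\|\theta\|^{p-2}}=O\Bigl(\frac1{\log T}\Bigr),
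\end{equation}
where $K$ ranges over compact sets of positive volume. The integral is proportional to the expected time that Brownian motion started at the origin spends in the part of $\Omega^*$ beyond radius $T$.

\paragraph{Subspaces.}
An affine subspace of dimension $d$ is improvable if and only if $d\le p-3$. For $d\ge p-2$ the integral in \eqref{eq:sets} diverges. For $d\le p-3$ it is $O(1/T)$, and \ref{B1} follows from Hardy's inequality in the orthogonal directions.

\paragraph{Sparse targets.}
Let $\alpha>1$, $a_n=n(\log n)^\alpha$ and
\[
\Omega_\alpha=\{(a_n,0,0):n\ge3\}\times\RR^{p-3}.
\]
Since $|a_m-a_n|\ge|m-n|\{\log(|m-n|+2)\}^\alpha$, the union of the unit balls about the points $(a_n,0,0)$ has a bounded Newtonian potential in $\RR^3$. This gives the capacity form of \ref{B1} in $\RR^3$. Integrating over the other coordinates gives \ref{B1} in $\RR^p$.

The $n$th component contributes at most $C/\max(a_n,T)$ to the integral in \eqref{eq:sets}, and at least $c/a_n$ when $a_n>T+1$. The integral is therefore of order $(\log T)^{1-\alpha}$, and
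\[
\Omega_\alpha\text{ is improvable}\iff\alpha\ge2 .
\]
On the other hand, for every $\alpha>1$ a small multiple $Q$ of $1_{\Omega_\alpha^*}$ satisfies \eqref{eq:Q}, and so yields an estimator with risk $p-\EE_\theta Q(X)$. Thus for $1<\alpha<2$, the estimator $X$ can be dominated with a uniform gain on $\Omega_\alpha$, but $\JS$ cannot.

\paragraph{The integer lattice.}
For $\alpha\in\RR$ let
\[
V_\alpha(\theta)=c_\alpha\br\theta^{-2}\{\log(2+\|\theta\|)\}^\alpha,
\]
with $c_\alpha>0$ small. Here $V_\alpha^*\asymp V_\alpha$, so a multiple of $V_\alpha$ is attainable on all of $\RR^p$ exactly when $\alpha\le-2$. This is the order in \eqref{eq:MT}.

Now take $V=V_\alpha1_{\mathbb Z^p}$. The ball in \eqref{eq:thick} about $\eta\in\mathbb Z^p$ has volume of order $\{\log(2+\|\eta\|)\}^{-p/2}$. The mass of $V^*$ near $\eta$ is therefore of order $V_{\alpha-p/2}(\eta)$, and \ref{B2} holds exactly when
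\[
\alpha\le p/2-2 .
\]
In that case \ref{B1} follows from Lemma \ref{lem:conv} and Hardy's inequality. Hence some estimator dominating $\JS^+$ satisfies
\[
G^+(\theta)\ge c\,\frac{(\log\|\theta\|)^{p/2-2}}{\|\theta\|^2}\qquad\text{for all }\theta\in\mathbb Z^p\text{ with }\|\theta\|\ge2,
\]
and the exponent cannot be increased. For $p\geq5$ this is of larger order than $p-R(\theta,\JS)\sim(p-2)^2/\|\theta\|^2$.

\section{Asymptotic risk gain: proof of Theorem \ref{thm:sharp}}\label{sec:asym}

For $\hat\theta_\phi$, put $r=\|X\|$ and $\psi(r)=p-2-\phi(r^2)$. Write $G(t)$ and $H(t)=\EE[\psi(r)^2/r^2]$ for the values at $\theta=(t,0,\dots,0)$, and let $f_t$ be the density of $r$. If the variation of $\psi$ on $(0,r]$ grows at most polynomially, Stein's formula takes the form
\begin{equation}\label{eq:radial}
G(t)=\int_{(0,\infty)}\frac{2f_t(r)}r\,\mu(\rd r)-H(t),\qquad\mu=-\rd\psi .
\end{equation}
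Indeed, by the divergence theorem, the linear term of \eqref{eq:G} vanishes for constant $\psi$ and equals $2f_t(a)/a$ for $\psi=1_{[0,a)}$. The general case follows by superposition.

Let $T\to\infty$, $L=\log T$ and $J=[T-2L,T+2L]$. We have $f_t(r)=r(r/t)^{p/2-1}e^{-(r^2+t^2)/2}I_{p/2-1}(rt)$, where the Bessel function satisfies $I_{p/2-1}(z)\sim e^z/\sqrt{2\pi z}$. Hence
\begin{equation}\label{eq:dens}
f_t(r)=\{1+o(1)\}(2\pi)^{-1/2}e^{-(r-t)^2/2}\quad\text{uniformly for }r,t\in J .
\end{equation}
By Lemma \ref{lem:budget}, uniformly over $\DD_3$,
\begin{equation}\label{eq:J}
\int_JG\le\frac{4+o(1)}{TL},\qquad\int_JH\le\frac C{TL}.
\end{equation}
Under \ref{A2}, \eqref{eq:mom} also gives $H(t)\le C\br t^{-2}$. We treat $\DD_2$ and $\DD_3$ together by putting
\[
M=L\ \text{ for }\DD_2,\qquad M=\sqrt{TL}\ \text{ for }\DD_3 .
\]
In both cases the asserted rate is $2\sqrt{2\log M}/(\pi TL)$.

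\subsection{Upper bounds}

For $\DD_1$, the measure $\mu$ is positive with mass at most $2(p-2)$. Let $J'=[T-L,T+L]$. Integrating \eqref{eq:radial} over $J$ and using \eqref{eq:dens} gives
\[
\frac{2+o(1)}T\,\mu(J')\le\int_J(G+H)\le\frac{4+o(1)}{TL}.
\]
Since $f_T(r)\le Cr^{p-1}e^{-(r-T)^2/2}$, the complement of $J'$ contributes $O(T^{-2})$ to \eqref{eq:radial} at $t=T$. Thus
\[
G(T)\le\frac{2+o(1)}{\sqrt{2\pi}\,T}\,\mu(J')+O(T^{-2})\le\frac{\sqrt{8/\pi}+o(1)}{TL}.
\]

For $\DD_2$ and $\DD_3$, fix $\epsilon\in(0,1)$ and put $F(z)=G(T+z)e^{-\epsilon z^2/2}$. The bounds on $H$, with the Cauchy--Schwarz inequality in the case of $\DD_3$, give
\[
\int\sqrt{H(T+x)}\,e^{-\epsilon x^2/2}\,\rd x\le\frac{C_\epsilon M}{TL}.
\]
In $\widehat F(\xi)=\int F(x)e^{-i\xi x}\rd x$, move the line of integration to $\operatorname{Im}z=-\xi$. Lemma \ref{lem:entire} then yields
\[
|\widehat F(\xi)|\le C_\epsilon\br\xi\,e^{-(1-\epsilon)\xi^2/2}\frac M{TL}.
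\]
For $\tau=\sqrt{2\log M}/(1-\epsilon)$ it follows that $\sum_{m\ne0}|\widehat F(m\tau)|=o(1/(TL))$. Also $\widehat F(0)\le\{4+o(1)\}/(TL)$ by \eqref{eq:J}. Dominance gives $F\ge0$ on $\RR$, so by Poisson summation
\[
G(T)\le\sum_{n\in\mathbb Z}F\Bigl(\frac{2\pi n}\tau\Bigr)=\frac\tau{2\pi}\sum_{m\in\mathbb Z}\widehat F(m\tau)\le\frac{1+o(1)}{1-\epsilon}\cdot\frac{2\sqrt{2\log M}}{\pi TL}.
\]
All estimates are uniform over the class. Letting $\epsilon\to0$ gives the upper bounds.

\subsection{Estimators attaining the bounds}

Take any sequence of radii tending to infinity. After passing to a subsequence $(T_n)$, we may require each $T_n$ to exceed any threshold depending on $p$, $n$ and the preceding terms. It suffices to attain the bounds along $(T_n)$, since the original sequence was arbitrary. Let $L_n$ and $M_n$ be the values of $L$ and $M$ at $T_n$.

\paragraph{The monotone estimator.}
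Put $T_0=1$, $\gamma_1=9$ and $\gamma_{n+1}=L_n^2$, and require $L_n\ge n\gamma_n$. Define
\[
\psi_0(r)=\begin{cases}1/2,&r<1,\\ 2/(\log r+\gamma_n-1/r),&T_{n-1}\le r<T_n .\end{cases}
\]
This function is positive and non-increasing. It drops by $1/4$ at $r=1$. Its drops $\beta_n$ at $T_n$ satisfy
\[
\beta_n\le2/L_n,\qquad\beta_nL_n\to2,\qquad\sum_n\beta_n\le4/L_1\le1 .
\]
For $r>1$ between the jumps, $\gamma_n\le9+(\log r)^2$ gives
\[
-\frac{2\psi_0'}r-\frac{\psi_0^2}{r^2}=\frac{\psi_0^2}{r^3}\ge\frac c{r^4}.
\]
Next, $r^{1-p}e^{r^2/2}f_t(r)$ is non-decreasing in $r$. The region $r<1$ therefore contributes at most $e^{1/2}f_t(1)/\{4(p-2)\}$ to $H(t)$. This is less than the term $f_t(1)/2$ that the jump at $1$ contributes to \eqref{eq:radial}. The gain $G_0$ of $\psi_0$ thus satisfies
\begin{equation}\label{eq:G0}
G_0(t)\ge c_*\br t^{-4}+\sum_n\frac{2\beta_nf_t(T_n)}{T_n},
\end{equation}
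with $c_*>0$ depending only on $p$. The estimator belongs to $\DD_1$, and by \eqref{eq:dens} it has $G_0(T_n)\ge\{\sqrt{8/\pi}+o(1)\}/(T_nL_n)$.

\paragraph{The oscillating estimators.}
We now replace each jump at $T_n$ by an oscillation whose contribution to the gain is nearly a Fej\'er kernel. Put
\[
\epsilon_n=\frac1{n+1},\qquad\tau_n=(1-\epsilon_n)\sqrt{2\log M_n},\qquad A_n=M_n^{1-\epsilon_n/2},
\]
and
\[
B_n(z)=\frac{1-\cos\tau_nz}{\pi\tau_nz^2}\,e^{-\epsilon_nz^2/2}
=\frac{e^{-\epsilon_nz^2/2}}{2\pi}\int_{-\tau_n}^{\tau_n}\Bigl(1-\frac{|\xi|}{\tau_n}\Bigr)e^{i\xi z}\,\rd\xi .
\]
On the real line, $B_n\ge0$, $\int B_n\le1$ and $B_n(0)=\tau_n/(2\pi)$. At $x+iy$,
\[
|B_n|+|B_n'|\le C\br{\tau_n}^2\br x\br y\,e^{\tau_n|y|+\epsilon_n(y^2-x^2)/2}.
\]
Integrate this against the normal density in $y$. Since $\exp[\tau_n^2/\{2(1-\epsilon_n)\}]=M_n^{1-\epsilon_n}$, we get
\[
|B_n^\flat(x)|+|(B_n^\flat)'(x)|\le C_n\br{\tau_n}^3M_n^{1-\epsilon_n}e^{-|x|}\le A_ne^{-|x|}
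\]
once $T_n$ is large enough. Here $C_n$ depends only on $n$.

Define
\[
m_n(x)=(1-\epsilon_n)B_n^\flat(x)+\frac{\alpha_n}2e^{-|x|},\qquad u_n(x)=\int_x^\infty m_n-1_{\{x<0\}},
\]
where $\alpha_n$ is chosen so that $\int m_n=1$. Lemma \ref{lem:flat} gives $\int B_n^\flat=\int B_n$, so $\epsilon_n\le\alpha_n\le1$. Each of $|m_n|$, $|m_n'|$ and $|u_n|$ is at most $2A_ne^{-|x|}$. Our estimator is given by
\[
\psi(r)=\psi_0(r)+\sum_n\beta_nu_n(r-T_n).
\]
Since $A_ne^{-|r-T_n|}\le T_ne^{-|r-T_n|}\le1+r$, formula \eqref{eq:radial} applies. When $M_n=L_n$, we can also arrange that
\[
|\psi-\psi_0|\le4\sum_nL_n^{-\epsilon_n/2}\le\frac12 .
\]
Then $|\psi|\le1$ and \ref{A2} holds.

The $n$th summand replaces the atom of $\mu$ at $T_n$ by $\beta_nm_n(r-T_n)\,\rd r$. Because $\psi_0\le1/2$ and $\sum\beta_n\le1$,
\[
\psi^2-\psi_0^2\le\sum_n\beta_n(|u_n|+u_n^2)(r-T_n)\le6\sum_n\beta_nA_n^2e^{-|r-T_n|}.
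\]
Thus \eqref{eq:radial} and \eqref{eq:G0} give, for $t\geq0$,
\begin{equation}\label{eq:Delta}
G(t)\ge c_*\br t^{-4}+\sum_n\beta_n\Delta_n(t),\qquad
\Delta_n(t)=\EE\Bigl[\frac{2m_n(r-T_n)}r-\frac{6A_n^2e^{-|r-T_n|}}{r^2}\Bigr].
\end{equation}

If $|t-T_n|\ge T_n/2$, then $|r-t|\le\|Z\|$ and \eqref{eq:mom} give
\[
|\Delta_n(t)|\le CT_n^2e^{-|t-T_n|}\le C\br t^{-4}.
\]
Since $\sum\beta_n\le4/L_1$, the first term in \eqref{eq:Delta} absorbs all such summands when $T_1$ is large.

If $|t-T_n|<T_n/2$, we use
\[
0\le r-t-Z_1\le\frac{\|Z\|^2}{2t},\qquad\Bigl|\frac1r-\frac1t\Bigr|\le\frac{\|Z\|}{rt}.
\]
With the bounds on $m_n$ and $m_n'$, \eqref{eq:mom} and Lemma \ref{lem:flat}, these yield
\begin{align*}
\Delta_n(t)&\ge\frac2t\,\EE m_n(t-T_n+Z_1)-\frac{CA_n^2}{t^2}e^{-|t-T_n|}\\
&\ge\frac{2(1-\epsilon_n)}tB_n(t-T_n)+\frac{e^{-|t-T_n|}}t\Bigl(c\epsilon_n-\frac{CA_n^2}{T_n}\Bigr).
\end{align*}
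As $A_n^2\le(T_nL_n)^{1-\epsilon_n/2}$, the last bracket is positive when $T_n$ is large. Hence $G\ge0$ everywhere, and
\[
G(T_n)\ge\frac{(1-\epsilon_n)\beta_n\tau_n}{\pi T_n}\sim\frac{2\sqrt{2\log M_n}}{\pi T_nL_n}.
\]
This proves the assertions for $\DD_1$, $\DD_2$ and $\DD_3$.

\subsection{Estimators without equivariance}

Every member of $\DD$ is minimax, and translation preserves minimaxity. Hence $\bar G_4\le g_p$. Also $g_p>p-2$, because $R(0,\JS^+)<R(0,\JS)=2$.

For the lower bound, let $X+g(X)$ be minimax, with risk $p-P(\theta)$ where $P\ge0$. Then $\EE_\theta\|g\|^2\le4p$ for all $\theta$. Bounding $e^{\nu\|z\|}$ by $\sum_{i,\pm}e^{\pm\nu\sqrt p\,z_i}$ and shifting the mean gives
\begin{equation}\label{eq:tilt}
\EE_\theta[e^{\nu\|Z\|}\|g(X)\|^2]\le C_\nu .
\end{equation}
For $\epsilon,\sigma\in(0,1)$ and $N\ge1$, define
\[
\chi(x)=(1-\epsilon)\br x^{-\sigma}\br{x/N}^{-p-2},\qquad V_0(x)=\br x^{-2}\br{x/N}^{1-p}.
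\]
Consider $\JS+h$ with $h(x)=(\chi g)(x-\theta_0)$, at the point $\theta=\theta_0+\eta$. Put
\[
\lambda=\frac{\chi(\eta+Z)}{\chi(\eta)},\qquad\ell(x)=\frac\sigma{\br x}+\frac{p+2}{N+\|x\|}.
\]
We have $\|\nabla\log\chi\|\le\ell\le p+3$ and $\ell(\eta+z)\le\br z\ell(\eta)$. It follows that
\begin{equation}\label{eq:lambda}
|\lambda-1|\le\ell(\eta)e^{(p+5)\|Z\|},\qquad\chi\ell^2\le C(\sigma^2+N^{-\sigma})V_0 .
\end{equation}

Write $g=g(\eta+Z)$. Since $\chi(\eta+Z)^2\le(1-\epsilon)\lambda\chi(\eta)$,
\begin{align*}
-\EE[2h^\top Z+\|h\|^2]
&\ge\chi(\eta)\Bigl\{P(\eta)+\EE\bigl[\epsilon\|g\|^2-|\lambda-1|\,\|g\|(\|g\|+2\|Z\|)\bigr]\Bigr\}\\
&\ge\chi(\eta)\Bigl\{P(\eta)-\frac1{4\epsilon}\EE\bigl[(\lambda-1)^2(\|g\|+2\|Z\|)^2\bigr]\Bigr\}.
\end{align*}
By \eqref{eq:mom} and \eqref{eq:tilt}, the remaining term of \eqref{eq:G} satisfies
\[
|\EE[h^\top s(X)]|\le\frac{C\chi(\eta)}{\br\theta}\le\frac{C\chi(\eta)\br\eta}{\br{\theta_0}}\le\frac{CN^3V_0(\eta)}{\br{\theta_0}}.
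\]
Combining these bounds with \eqref{eq:tilt} and \eqref{eq:lambda}, we obtain
\begin{equation}\label{eq:transplant}
G(\theta_0+\eta)\ge\chi(\eta)P(\eta)-C\Bigl(\frac{\sigma^2+N^{-\sigma}}\epsilon+\frac{N^3}{\br{\theta_0}}\Bigr)V_0(\eta).
\end{equation}

Let $V=V_0(\cdot-\theta_0)$, so that $V^*\le CV$. By Hardy's inequality, $V$ satisfies \ref{B1} with a constant depending only on $p$. Its constant in \ref{B2} is at most $\int V\br\theta^{2-p}\log(2+\|\theta\|)\,\rd\theta$. For fixed $N$ this tends to zero as $\|\theta_0\|\to\infty$, because $V_0$ is integrable. Theorem \ref{thm:main} therefore supplies, for all large $\|\theta_0\|$, an estimator with gain at least $c_pV$, where $c_p>0$ depends only on $p$.

Give that estimator weight $\epsilon$, and give $\JS+h$ weight $1-\epsilon$. Choose $\sigma$ small, then $N$ large, and then $\|\theta_0\|$ large, so that the coefficient of $V_0$ in \eqref{eq:transplant} is at most $\epsilon c_p$ in absolute value. The combination has gain at least $(1-\epsilon)\chi(\eta)P(\eta)\ge0$ at $\theta_0+\eta$. It thus belongs to $\DD$ and gains at least $(1-\epsilon)^2P(0)$ at $\theta_0$. Letting $\epsilon\to0$ and taking the supremum over $g$ gives $\liminf\bar G_4\ge g_p$. This completes the proof of Theorem \ref{thm:sharp}.

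\section{Concluding remarks}\label{sec:CR}

Up to a constant factor, there are exactly three restrictions on a gain over the James--Stein estimator. Minimaxity imposes the capacity condition \ref{B1}. Dominance over $\JS$ adds the tail condition \ref{B2}. Gaussian smoothing forces a gain of size $a$ to cost as much as the same gain on a ball of radius $\{\log(e/a)\}^{-1/2}$. For equivariant estimators the last two restrictions can be matched exactly, which gives the constants in Theorem \ref{thm:sharp}.

Theorem \ref{thm:main} does not identify the best constant $c$ for a given $V$, and the estimator in its proof is defined through an elliptic equation. The equivariant estimators of Section \ref{sec:asym} are explicit, but they serve to prove sharpness and are not tuned for moderate $\|\theta\|$. It would be useful to find the best constant, and a simple estimator attaining it, for a given finite set of targets.

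\end{document}
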